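\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\vt}{\vartheta}
\newcommand{\p}{\partial}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mcj}{\mathcal{J}}
\newcommand{\mcv}{\mathcal{V}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\sumi}{\sum_{i=1}^{N}}
\newcommand{\He}{\mathrm{He}_3}

\title[Sample-size thresholds for the GH mixed-effects model]
{Sample-size thresholds for the generalized hyperbolic mixed-effects model near its Gaussian limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the likelihood theory of Fujinaga and Masuda for the generalized hyperbolic mixed-effects model extends when the $GIG(\lambda,\delta,\gamma)$ random effect is concentrated, that is, when $\kappa=(\lambda^2+\delta^2\gamma^2)^{1/2}$ is large.
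We first take a bounded, smooth and nondegenerate design with $N$ individuals, let $\kappa\to\infty$ with $N/\kappa^2\to\infty$, and maximize the likelihood over a fixed neighborhood of the Gaussian model.
If $|\lambda|/\kappa$ stays away from one, the maximizer is an interior point with probability tending to one exactly when $N/\kappa^4\to\infty$. It also obeys the usual normal approximation exactly when $N/\{\kappa^6(1+\lambda^2)\}\to\infty$.
We then prove a finite-sample minimax lower bound for $\lambda$, valid for large $\kappa$ and every non-random design.
A moment estimator attains it up to a constant when the skewness and scale functions are known, the skewness is bounded, no individual has too few measurements, and the order of $\kappa$ is known.
In the symmetric model with a known scale function, the best non-random allocation of $M\gg\kappa^2$ measurements has minimax risk $(81+o(1))\kappa^4/M$, attained with about $4\kappa$ measurements per individual.
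\end{abstract}

\maketitle

\section{Introduction}

Location-scale mixed models \cite{HMD08} let a random effect act on both the level and the variability of each individual's measurements. The random effect is seen only through noise, so the finer features of its distribution can be hard to learn. We quantify this difficulty for the model of Fujinaga and Masuda \cite{FM22}:
\begin{equation}\label{model}
Y_{ij}=x_{ij}^\top\beta+s_{ij}(\alpha)v_i+\sqrt{v_i}\,\sigma_{ij}(\tau)\epsilon_{ij},
\qquad j\le n_i,\quad i\le N.
\end{equation}
Here $x_{ij}\in\mathbb{R}^{p_\beta}$ is non-random, and the functions $s_{ij}$ and $\sigma_{ij}>0$ are determined by non-random covariates. The $\epsilon_{ij}$ are i.i.d.\ $N(0,1)$. Independently of them, the $v_i$ are i.i.d.\ with the generalized inverse Gaussian law $GIG(\lambda,\delta,\gamma)$, whose density is proportional to $v^{\lambda-1}\exp\{-(\delta^2/v+\gamma^2v)/2\}$. Thus $Y_i=(Y_{ij})_j$ has a generalized hyperbolic (GH) distribution. We include the gamma ($\delta=0<\lambda$) and inverse-gamma ($\gamma=0>\lambda$) laws as boundary cases.

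\subsection{Likelihood inference for the GH model}

Let $\theta=(\beta,\alpha,\tau,\lambda,\delta,\gamma)\in\mathbb{R}^p$, and let $A_N$ be the symmetric square root of the Fisher information of the whole sample. For a fixed true value with $\delta\gamma>0$ and a bounded regular design, \cite[Theorem 2.3]{FM22} gives an interior local maximizer $\hat\theta_N$ of the likelihood such that
\begin{equation}\label{FM}
A_N(\hat\theta_N-\theta)\cil N(0,I_p).
\end{equation}
The same paper constructs a one-step estimator with this limit. In one of its simulations, with $N=1000$ and $n_i=10$, the nominal $95\%$ intervals based on the maximum-likelihood estimator (MLE) nevertheless cover $\lambda$, $\delta$ and $\gamma$ only $82$--$86\%$ of the time.

Flat regions of the GH likelihood are well documented numerically \cite{Pra99,vWAB}. It is also known that $\lambda$ is not identified in the Gaussian limit; Menc\'{\i}a and Sentana \cite{MS04} deal with this when testing normality. Hjort \cite{Hjo94} analyzes the Student subfamily with degrees of freedom of order $\sqrt N$. We know of no result that determines the sample size needed to estimate $\lambda$ near this limit, or to trust \eqref{FM} there.

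\subsection{Our objective}

We determine these sample sizes in terms of
\[
\kappa:=(\lambda^2+\delta^2\gamma^2)^{1/2},
\]
which is asymptotically equivalent to $1/\mathrm{Var}[\log v_i]$ as $\kappa\to\infty$.

First consider a bounded regular design (Assumption \ref{as1}) with all parameters unknown, and the MLE over a fixed neighborhood of the Gaussian model. Let $\kappa\to\infty$, $N/\kappa^2\to\infty$ and $\limsup|\lambda|/\kappa<1$. Theorems \ref{thm1} and \ref{thm2} give the following thresholds.
\begin{itemize}
\item If $N=O(\kappa^4)$, the likelihood equations have no interior root with probability bounded away from zero. The local minimax risk for $\lambda$ is then of the trivial order $\kappa^2$, and we identify its constant.
\item If $N\gg\kappa^4$, the MLE is interior, and its error in $\lambda$ has exact order $\kappa^3/\sqrt N$.
\item The MLE is interior and satisfies \eqref{FM} if and only if $N\gg\kappa^6(1+\lambda^2)$.
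\end{itemize}

Next we ask how much can be gained from another estimator or from longer records. For every non-random design and large $\kappa$, Theorem \ref{thm3} bounds the minimax squared error for $\lambda$ from below by a universal constant times
\[
\min\Big\{\kappa^2,\ \kappa^3\Big/\sumi r_i^3\Big\}.
\]
Here $r_i\in(0,1)$, defined in \eqref{r}, measures how reliably $Y_i$ reveals $v_i$. Theorem \ref{thm4} gives a matching upper bound under Assumption \ref{as2}, which includes knowledge of $(\alpha,\tau)$. For $s_{ij}\equiv0$ and known $\tau$, Theorem \ref{thm5} optimizes over the design. With $M\gg\kappa^2$ measurements in total, the smallest worst-case root mean squared error is asymptotically $9\kappa^2/\sqrt M$.

Several general ideas are borrowed. Drifting true values are standard under weak identification \cite{AC12}, and the expansion of a concentrated mixture in derivatives of its kernel is that of local mixture models \cite{Mar02}. The closest general result is due to Yang and Wu \cite{YW26}. Under conditions on a likelihood expansion, they obtain bounded-normal-mean limits and exact risks for i.i.d.\ models near nonidentification. Theorem \ref{thm1}(3) is a result of that kind, proved directly for \eqref{model}. The sum $\sum_i r_i^3$ is analogous to the degree-specific effective sample sizes of \cite{LK26} for binomial mixtures.

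Section \ref{sec2} treats the likelihood for bounded designs, and Section \ref{sec3} treats arbitrary designs. Section \ref{sec4} discusses the scope of the results. The smoothness of the likelihood at the Gaussian limit is proved in the appendix.

\section{Likelihood near the Gaussian model}\label{sec2}

\subsection{Reparametrization}\label{sec2.1}

We call a function smooth if it is of class $C^k$ up to the boundary, for a fixed $k$ as large as we need. The small constant $\bar c>0$ below may be reduced finitely many times.

Put $\xi=\lambda/\kappa\in[-1,1]$ and $h=\kappa^{-1/2}$, and let $m_*$ be the mode of $\omega:=\log v$. Then
\begin{equation}\label{par}
\lambda=\kappa\xi,\qquad \delta^2=\kappa(1-\xi)e^{m_*},\qquad \gamma^2=\kappa(1+\xi)e^{-m_*},
\end{equation}
so $\xi=\pm1$ are the two boundary cases. We have $\omega=m_*+hU$, where $U$ has density $\varpi(u)\propto e^{-H(u)}$ with
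\[
H(u)=h^{-2}\Psi(hu)=u^2\int_0^1(1-t)\Psi''(thu)\,dt,
\qquad \Psi(t)=\cosh t-1+\xi(\sinh t-t).
\]
The integral also defines $H$ for $h\le0$. Since $e^{-|t|}\le\Psi''(t)\le e^{|t|}$, the function $H$ is convex. For $|h|\le1$,
\begin{equation}\label{H}
H(u)\ge\tfrac13\min\{u^2,|u|/|h|\},\qquad
|\p_{(h,\xi)}^kH(u)|\lesssim(1+|u|)^{k+2}e^{|hu|}.
\end{equation}
Hence, for each $K$, the expectation $E[(1+|U|)^Ke^{K|hU|}]$ is bounded for small $|h|$. The moments of $U$ are smooth in $(h,\xi)$ near $h=0$, where $U\sim N(0,1)$.

The moments of $hU$ are even in $h$. If $F$ is even and of class $C^{2k}$, then
\begin{equation}\label{even}
\frac{dF}{d(h^2)}=\frac12\int_0^1F''(th)\,dt
\end{equation}
is again even. By induction, $F$ is a $C^k$ function of $h^2$, with derivatives bounded by those of $F$ \cite{Whi43}.

Let $m$, $c$ and $\rho$ be the first three cumulants of $\omega$. From $H(u)=u^2/2+h\xi u^3/6+O(h^2u^4e^{|hu|})$ we get $E[U]=-h\xi/2+O(h^3)$, $E[U^2]=1+O(h^2)$ and $E[U^3]=-5h\xi/2+O(h^3)$. In particular, $c=h^2+O(h^4)$ can be solved smoothly for $h^2$, and
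\begin{equation}\label{cum}
\kappa^{-1}=c+c^2R_1,\qquad m_*=m+\tfrac12c\xi+c^2R_2,\qquad \rho=-c^2\xi+c^3R_3,
\end{equation}
where $R_1,R_2,R_3$ are smooth functions of $(c,\xi)\in[0,\bar c]\times[-1,1]$. As functions of $(c,\xi)$, the parameters $\lambda$ and $\rho$ therefore satisfy
\begin{equation}\label{der}
\p_\xi\lambda=c^{-1}(1+O(c)),\quad \p_c\lambda=O(c^{-2}),\quad
\p_\xi\rho=-c^2(1+O(c)),\quad \p_c\rho=O(c).
\end{equation}

We use the coordinates
\[
\vt=(\phi,c,\xi),\qquad \phi=(\beta,\alpha,\tau,m).
\]
At $c=0$ we have $v_i\equiv e^m$, and \eqref{model} is a Gaussian regression that does not depend on $\xi$.

Let $f_i(\omega)$ be the conditional density of $Y_i$ given $\log v_i=\omega$. Up to terms free of $\omega$,
\begin{equation}\label{f}
\log f_i(\omega)=-\nu_i\omega-\tfrac12Q_ie^{-\omega}-\tfrac12a_ie^{\omega},
\end{equation}
where $\nu_i=n_i/2$, $Q_i=\sum_j(Y_{ij}-x_{ij}^\top\beta)^2/\sigma_{ij}^2$ and $a_i=\sum_js_{ij}^2/\sigma_{ij}^2$. We write $D_{k,i}(\omega)=\p_\omega^kf_i(\omega)/f_i(\omega)$.

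\subsection{Local asymptotics of the MLE}

Fix $\phi_0=(\beta_0,\alpha_0,\tau_0,m_0)$.

\begin{assump}\label{as1}~
\begin{enumerate}
\item The $n_i$ and $x_{ij}$ are bounded. On a neighborhood of $(\alpha_0,\tau_0)$, the functions $s_{ij}$, $\sigma_{ij}$, $1/\sigma_{ij}$ and their derivatives of each order are bounded uniformly in $(i,j)$.
\item In the Gaussian regression $c=0$, the smallest eigenvalue of $N^{-1}$ times the Fisher information for $\phi$ at $\phi_0$ has a positive lower limit.
\end{enumerate}
\end{assump}

Let $\mcv=B\times[0,\bar c]\times[-1,1]$, where $B$ is a small closed ball centered at $\phi_0$. Write the log-likelihood as $\ell_N(\vt)=\sum_i\zeta_i(\vt)$, and define the rescaled score
\[
g_i(\vt):=\big(\p_\phi\zeta_i,\ \p_c\zeta_i,\ c^{-2}\p_\xi\zeta_i\big)(\vt).
\]
Appendix \ref{app} shows that $\zeta_i$ and $g_i$ are smooth on all of $\mcv$. It also shows that $g_i$ and its derivatives are bounded by a polynomial in $|Y_i|$, uniformly in $i$ and $\vt$, and that
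\begin{equation}\label{g0}
g_i(\phi,0,\xi)=\big(\p_\phi\log f_i(m),\ \tfrac12D_{2,i}(m),\ -\tfrac16D_{3,i}(m)\big).
\end{equation}
This does not depend on $\xi$. By \eqref{H}, after reducing $\bar c$, all the moments of $Y_i$ used below are bounded uniformly over $i$ and $\mcv$.

\medskip\noindent\emph{The information matrix.}
Let $g_i^0$ denote \eqref{g0} at $\phi_0$, let $E_0$ denote expectation in the Gaussian model at $\phi_0$, and put
\[
\Gamma_N:=\frac1N\sumi E_0[g_i^0g_i^{0\top}],\qquad \iota_N:=1/(\Gamma_N^{-1})_{pp}.
\]
Under $E_0$, the three blocks of $g_i^0$ are polynomials in $\epsilon_i=(\epsilon_{ij})_j$ with bounded coefficients, of degrees at most $2$, $4$ and $6$. The top-degree part of $D_{k,i}$ is $(|\epsilon_i|^2/2)^k$. The component of $D_{k,i}$ orthogonal to all polynomials of lower degree is therefore the monic Laguerre polynomial of degree $k$ in the gamma variable $|\epsilon_i|^2/2$. Its squared norm is $k!\,\nu_i(\nu_i+1)\cdots(\nu_i+k-1)$.

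Together with Assumption \ref{as1}(2), this bounds the successive Schur complements of $\Gamma_N$ from below. Hence $\Gamma_N$ and $\Gamma_N^{-1}$ are bounded for large $N$, and
\begin{equation}\label{iota}
\iota_N\ge\frac1{48N}\sumi n_i(n_i+2)(n_i+4).
\end{equation}
Equality holds if $s_{ij}(\alpha_0)=0$ for all $(i,j)$. Indeed, $D_{3,i}-3D_{2,i}+2D_{1,i}$ is then the third Laguerre polynomial itself, and $D_{1,i}$ is the score for $m$.

\medskip\noindent\emph{A uniform expansion of the score.}
From now on the true value is $\vt_N=(\phi_N,c_N,\xi_N)$, where
\begin{equation}\label{seq}
\phi_N\to\phi_0,\qquad c_N\to0,\qquad Nc_N^2\to\infty,\qquad \xi_N\in[-1,1].
\end{equation}
We write $\theta_N$, $\lambda_N$ and $\kappa_N\sim1/c_N$ for the corresponding original parameters. Put
\[
u(\vt):=\big(\phi-\phi_N,\ c-c_N,\ c_N^2(\xi-\xi_N)\big),\qquad
e_N(\vt):=|\phi-\phi_0|+c+|\phi_N-\phi_0|+c_N,
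\]
so that $|u|\lesssim e_N$. Join $\vt_N$ to $\vt$ by first moving $\xi$ and then moving $(\phi,c)$ along a segment. On this path $d\zeta_i=g_i^\top du$. By \eqref{g0}, the log-likelihood ratio $L_i:=\zeta_i(\vt)-\zeta_i(\vt_N)$ and the score satisfy
\[
|L_i-g_i^{0\top}u|\le e_N|u|\,\Pi(|Y_i|),\qquad |g_i(\vt)-g_i^0|\le e_N\,\Pi(|Y_i|)
\]
for a fixed polynomial $\Pi$.

We use the inequalities $|e^L-1|\le|L|(1+e^L)$ and $|e^L-1-L|\le L^2(1+e^L)$. When $L$ is a log-likelihood ratio, the factor $e^L$ only changes the measure. The first inequality shows that expectations of polynomially bounded functions are Lipschitz in $\vt$. The second, with $E[e^L]=1$, gives $E_\vt[g_i(\vt)]=0$ for $c>0$, and hence for $c=0$ by continuity. Both together give
\[
E_{\vt_N}[g_i(\vt)]=-E_{\vt_N}[g_i(\vt)(e^{L_i}-1)]=-E_0[g_i^0g_i^{0\top}]u+O(e_N|u|).
\]

The centered field $N^{-1/2}\sum_i\{g_i(\vt)-E_{\vt_N}[g_i(\vt)]\}$ and its derivatives have bounded second moments. By Sobolev's inequality, its Lipschitz constant on $\mcv$ is $K_N=O_p(1)$. Its value at $(\phi_0,0,\xi)$ is
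\[
\Delta_N:=N^{-1/2}\sumi(g_i^0-E_{\vt_N}[g_i^0]),
\]
and $\Gamma_N^{-1/2}\Delta_N\cil N(0,I_p)$ by Lyapunov's theorem. Thus, for all $\vt\in\mcv$,
\begin{equation}\label{E}
\Big|\frac1{\sqrt N}\sumi g_i(\vt)-\Delta_N+\sqrt N\,\Gamma_Nu(\vt)\Big|
\le e_N(\vt)\big(K_N+C\sqrt N|u(\vt)|\big).
\end{equation}
We shrink $B$ and $\bar c$ one last time, so that $Ce_N$ is at most half the smallest eigenvalue of $\Gamma_N$ for large $N$. This choice does not depend on the sequence \eqref{seq}. Integrating \eqref{E} along the same path gives
\begin{equation}\label{LAN}
\ell_N(\vt)-\ell_N(\vt_N)=\sqrt N\,\Delta_N^\top u-\frac N2u^\top\Gamma_Nu+o_p(1),
\end{equation}
uniformly on sets where $\sqrt N|u|$ is bounded.

\medskip\noindent\emph{Critical points.}
Call $\hat\vt=(\hat\phi,\hat c,\hat\xi)\in\mcv$ critical if $\p_\vt\ell_N(\hat\vt)^\top(\vt-\hat\vt)\le0$ for all $\vt\in\mcv$. This includes all local maximizers and all stationary points. Since $\mcv$ is a product, the inequality holds for each of the three blocks separately.

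If $\hat c>0$, it follows that $\hat u:=u(\hat\vt)$ satisfies $\hat u^\top\sum_ig_i(\hat\vt)\ge0$. If $\hat c=0$, then $(\hat\phi,0,\xi_N)$ is also critical and satisfies this inequality. By \eqref{E}, the inequality implies $\sqrt N|\hat u|\lesssim|\Delta_N|+K_N$. Since $\sqrt Nc_N\to\infty$, the case $\hat c=0$ is excluded with probability tending to one. All stochastic orders below are uniform over the critical points.

We now have $\hat c/c_N\to1$ in probability, and $(\hat\phi,\hat c)$ is interior with probability tending to one. On that event $N^{-1/2}\sum_ig_i(\hat\vt)=\chi_N\mathbf e_p$, where $\mathbf e_p$ is the last unit vector and $\chi_N=N^{-1/2}\hat c^{-2}\p_\xi\ell_N(\hat\vt)$. By \eqref{E}, $\chi_N=O_p(1)$ and
\begin{equation}\label{uhat}
\sqrt N\hat u=\Gamma_N^{-1}(\Delta_N-\chi_N\mathbf e_p)+o_p(1).
\end{equation}
Let $\hat\iota_N$ be $\iota_N$ computed at $\hat\phi$ instead of $\phi_0$, so that $\hat\iota_N/\iota_N\to1$ in probability. Define
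\[
\mci_N:=N\iota_Nc_N^4,\qquad X_N:=\hat\xi+\frac{\p_\xi\ell_N(\hat\vt)}{N\hat\iota_N\hat c^4}.
\]
The last coordinate of \eqref{uhat} reads
\begin{equation}\label{X}
\sqrt{\mci_N}(X_N-\xi_N)=Z_N+o_p(1),\qquad
Z_N:=\sqrt{\iota_N}\,(\Gamma_N^{-1}\Delta_N)_p\cil N(0,1).
\end{equation}
The derivative $\p_\xi\ell_N(\hat\vt)$ vanishes if $|\hat\xi|<1$, and $\hat\xi\,\p_\xi\ell_N(\hat\vt)\ge0$ otherwise. So $\hat\xi$ is the point of $[-1,1]$ nearest to $X_N$. In particular, a critical point is interior exactly when
\begin{equation}\label{int}
-\sqrt{\mci_N}(1+\xi_N)<Z_N+o_p(1)<\sqrt{\mci_N}(1-\xi_N).
\end{equation}
Also, by \eqref{der}, the corresponding value of $\lambda$ satisfies
\begin{equation}\label{lam}
\hat\lambda-\lambda_N=c_N^{-1}(\hat\xi-\xi_N)(1+o_p(1))+O_p(c_N^{-2}N^{-1/2}).
\end{equation}

\medskip\noindent\emph{The minimax risk.}
Suppose that $\mci_N\to\mci<\infty$. For $N^{-1/2}\ll\varepsilon_N\ll c_N$, let
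\[
\mcv_N:=\{\vt:\ |\phi-\phi_0|\le\varepsilon_N,\ |c-c_N|\le\varepsilon_N,\ |\xi|\le1\}.
\]
On this set $c_N\lambda=\xi+o(1)$ uniformly. Let $\mathcal R(\mci)>0$ be the minimax squared error for $\xi\in[-1,1]$ from one observation $X\sim N(\xi,1/\mci)$, with $\mathcal R(0)=1$.

Take $(\phi_0,c_N,0)$ as the base point, and consider the curve $u=\xi c_N^2\iota_N\Gamma_N^{-1}\mathbf e_p$, $|\xi|\le1$. It lies in $\mcv_N$ for large $N$. Along it, \eqref{LAN} equals $\xi\sqrt{\mci_N}Z_N-\xi^2\mci_N/2+o_p(1)$. These experiments therefore converge to that of $X$, and the asymptotic minimax theorem \cite[Section 7.4]{LC86} gives the lower bound $\mathcal R(\mci)$ for estimating $\xi$.

For $\mci>0$, the minimax rule based on $X$ is a posterior mean for a prior on $[-1,1]$ (see \cite{CS81}), so it is bounded and continuous. Apply it to $X_N$. Since \eqref{X} holds along every sequence of true values in $\mcv_N$, the maximal risk tends to $\mathcal R(\mci)$. For $\mci=0$, the estimator $0$ has this property. Combining this with \eqref{uhat}--\eqref{lam}, we have proved the following.

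\begin{thm}\label{thm1}
Suppose that Assumption \ref{as1} and \eqref{seq} hold. Let $\hat\vt_N$ maximize $\ell_N$ over the fixed small set $\mcv$ chosen above.
\begin{enumerate}
\item We have $\sqrt N(\hat\phi_N-\phi_N,\hat c_N-c_N)=O_p(1)$ and $\sqrt{\mci_N}(X_N-\xi_N)\cil N(0,1)$. With probability tending to one, $\hat\xi_N$ is the projection of $X_N$ onto $[-1,1]$.
\item Let $\mci_N\to\mci<\infty$ and $\xi_N\to\xi$. The probability that $\hat\vt_N$ is interior to $\mcv$, and the probability that $\ell_N$ has any stationary point in the interior of $\mcv$, both tend to
\[
\Phi\big(\sqrt{\mci}(1-\xi)\big)-\Phi\big(-\sqrt{\mci}(1+\xi)\big)<1,
\]
where $\Phi$ is the standard normal distribution function.
\item If $\mci_N\to\mci<\infty$, then, with the infimum taken over all estimators,
\[
\inf_{\tilde\lambda}\sup_{\vt\in\mcv_N}E_\vt[(\tilde\lambda-\lambda)^2]=(\mathcal R(\mci)+o(1))\kappa_N^2.
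\]
\item Let $\mci_N\to\infty$ and $\limsup|\xi_N|<1$. Then $\hat\vt_N$ is interior with probability tending to one, $\sqrt Nu(\hat\vt_N)=\Gamma_N^{-1}\Delta_N+o_p(1)$, and
\[
\sqrt{N\iota_N}\,\kappa_N^{-3}(\hat\lambda_N-\lambda_N)\cil N(0,1).
\]
\end{enumerate}
\end{thm}

\begin{rem}[The i.i.d.\ case]
For a sample from the symmetric univariate GH law we have $n_i=1$ and equality in \eqref{iota}. The asymptotic variance of $\hat\lambda_N$ in (4) is then $16\kappa^6/(5N)$.
\end{rem}

\begin{rem}[Confidence sets]\label{remLR}
By \eqref{LAN}, $2\{\ell_N(\hat\vt_N)-\ell_N(\vt_N)\}\le\Delta_N^\top\Gamma_N^{-1}\Delta_N+o_p(1)$. The likelihood-ratio region calibrated by $\chi^2(p)$ therefore has at least its nominal asymptotic coverage along every sequence \eqref{seq}.
\end{rem}

\subsection{Normal approximation in the original coordinates}

The approximation \eqref{FM} needs more data, because the likelihood ridge is curved in the coordinates $(\lambda,\delta,\gamma)$. This is an instance of parameter-effects curvature \cite{BW80}. Assume that $\limsup|\xi_N|<1$. By Theorem \ref{thm1}(2), applied along subsequences, and by (4), the MLE is interior with probability tending to one if and only if $\mci_N\to\infty$. We assume this from now on.

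Let $\dot u_N$ be the Jacobian of $u$ with respect to $\theta$ at $\theta_N$, and put $\tilde u:=\dot u_N(\hat\theta_N-\theta_N)$. Since $\p_\theta\zeta_i=\dot u_N^\top g_i$ at the true value,
\[
A_N^2=N\dot u_N^\top\Gamma_N'\dot u_N,\qquad \Gamma_N'=\Gamma_N+o(1).
\]
So $A_N$ equals $\sqrt N(\Gamma_N')^{1/2}\dot u_N$ up to a non-random orthogonal factor on the left. Hence \eqref{FM} is equivalent to
\begin{equation}\label{lin}
\sqrt N(\Gamma_N')^{1/2}\tilde u\cil N(0,I_p).
\end{equation}
By Theorem \ref{thm1}(4), this holds with $\hat u$ in place of $\tilde u$. It remains to compare the two.

Put $\eta=(m,l,\xi)$ with $l=\log(c/c_N)$, and write $(c_N\lambda,\sqrt{c_N}\delta,\sqrt{c_N}\gamma)=F(\eta;c_N)$. By \eqref{par} and \eqref{cum}, $F$ is smooth in $(\eta,c_N)$ for $|\xi|<1$, up to and including $c_N=0$. There it is the diffeomorphism
\[
F(\eta;0)=\big(\xi e^{-l},\ \sqrt{1-\xi}\,e^{(m-l)/2},\ \sqrt{1+\xi}\,e^{-(m+l)/2}\big).
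\]
At $c_N=0$, the vector $q:=\frac12(\p_\eta F)^{-1}\p_\xi^2F$ solves
\[
q_3=\xi q_2,\qquad q_1-\frac{q_2}{1-\xi}=-\frac1{4(1-\xi)^2},\qquad q_1+\frac{q_2}{1+\xi}=\frac1{4(1+\xi)^2}.
\]
Thus $q_1=-\xi/\{4(1-\xi^2)\}$ and $q_2=(1+\xi^2)/\{4(1-\xi^2)\}\ge1/4$.

Let $d=\hat\eta-\eta_N$ and $\tilde d=(\p_\eta F(\eta_N;c_N))^{-1}\{F(\hat\eta;c_N)-F(\eta_N;c_N)\}$. The $(m,c,\xi)$-coordinates of $\tilde u$ and $\hat u$ are, respectively,
\[
(\tilde d_1,\ c_N\tilde d_2,\ c_N^2\tilde d_3)\qquad\text{and}\qquad(d_1,\ c_N(e^{d_2}-1),\ c_N^2d_3).
\]
Their other coordinates agree. Put $t_N:=c_N^{-3}N^{-1/2}$ and $W_N:=\sqrt N\hat u_p$. Then $c_Nt_N\to0$, $|d|=O_p(c_Nt_N)$ and $|d_1|+|d_2|=O_p(c_N^{-1}N^{-1/2})$. Taylor's formula gives
\[
\tilde d-d=d_3^2\{q(\xi_N)+O(c_N)\}+O\big(|d|(|d_1|+|d_2|)+|d|^3\big),
\]
and so $\sqrt N(\tilde d-d)=c_N^{-1}t_NW_N^2q(\xi_N)+O_p(t_N+t_N^2)$. Since $\xi_N/c_N=\lambda_N+O(1)$, we obtain
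\begin{align}
\sqrt N(\tilde u-\hat u)_m&=-\frac{t_N\lambda_N}{4(1-\xi_N^2)}W_N^2+O_p(t_N+t_N^2),\label{cm}\\
\sqrt N(\tilde u-\hat u)_c&=t_N\{q_2(\xi_N)W_N^2+o_p(1)\},\label{cc}\\
\sqrt N(\tilde u-\hat u)_\xi&=O_p(c_Nt_N)=o_p(1).\nonumber
\end{align}

If $t_N(1+|\lambda_N|)\to0$, all three differences vanish and \eqref{lin} holds. Otherwise, pass to a subsequence along which $t_N(1+|\lambda_N|)$ stays away from zero, $\Gamma_N$ and $\xi_N$ converge, and $t_N$ and $t_N\lambda_N$ converge in $[-\infty,\infty]$. Then $\sqrt N\hat u$ converges to a nondegenerate Gaussian vector $\mathsf G$. Use \eqref{cc} if $\lim t_N>0$, and \eqref{cm} if $\lim t_N=0$. Either $\sqrt N\tilde u$ is not tight, or two of its coordinates converge jointly to $(\mathsf G_k+a\mathsf G_p^2,\mathsf G_p)$ for some $k<p$ and $a\ne0$. This pair is not Gaussian, because the regression of its first entry on the second is not linear. So \eqref{lin} fails, and we arrive at the next theorem.

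\begin{thm}\label{thm2}
Suppose that Assumption \ref{as1} and \eqref{seq} hold and that $\limsup|\lambda_N|/\kappa_N<1$. Let $\hat\theta_N$ be the MLE over $\mcv$, in the original coordinates.
\begin{enumerate}
\item It is interior with probability tending to one if and only if $N/\kappa_N^4\to\infty$.
\item It is interior with probability tending to one and satisfies $A_N(\hat\theta_N-\theta_N)\cil N(0,I_p)$ if and only if
\[
\frac{N}{\kappa_N^6(1+\lambda_N^2)}\to\infty.
\]
\end{enumerate}
\end{thm}

\section{Minimax bounds for arbitrary designs}\label{sec3}

We now drop Assumption \ref{as1}, so the $n_i$ and the covariates are arbitrary non-random quantities. In this section $\bar c$ is a small universal constant. Define
\begin{equation}\label{r}
J_i:=\frac{n_i}2+a_ie^m,\qquad r_i:=\frac{cJ_i}{1+cJ_i},\qquad \mcj:=\frac{c^3}6\sumi r_i^3.
\end{equation}
The number $J_i$ is the Fisher information in $Y_i$ about $\log v_i$ at the value $m$. Thus $r_i$ has the form of a reliability coefficient: the signal variance $c$ divided by the total variance $c+1/J_i$.

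\subsection{Lower bound}

Fix $\phi$ and $c\in(0,\bar c]$, and let only $\xi$ vary. We bound the Fisher information $I_i$ for $\xi$ in $Y_i$. All constants in this subsection are universal, and we omit the index $i$.

\medskip\noindent\emph{The score of the random effect.}
The density of $\omega$ is $h^{-1}\varpi(u)$ with $u=(\omega-m_*)/h$. Its score, which we write as $hG(u)$, is the centered version of
\[
-\p_\xi H-(\p_hH)\p_\xi h+H'(u)\frac{\p_\xi m_*+u\,\p_\xi h}{h}.
\]
By \eqref{cum}, $\p_\xi h=O(h^3)$ and $\p_\xi m_*=h^2/2+O(h^4)$. With $\He(u)=u^3-3u$, it follows that
\begin{equation}\label{G}
G(u)=-\tfrac16\He(u)+O\big(h(1+|u|)^4e^{h|u|}\big).
\end{equation}
The mean and variance of $\omega$ do not depend on $\xi$. Hence $G$ is exactly orthogonal to $1$, $u$ and $u^2$ under $\varpi$. When $Q>0$, which holds almost surely, $f$ and its $\omega$-derivatives are bounded in $\omega$. By \eqref{H} we may differentiate under the integral, and the score of $Y$ is $hE[G(U)\mid Y]$.

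To use the orthogonality we integrate by parts three times, as in higher-order Stein identities \cite{GR05}. Define $W$ by
\[
W(u)\varpi(u)=\frac12\int_u^\infty(t-u)^2G(t)\varpi(t)\,dt=-\frac12\int_{-\infty}^u(t-u)^2G(t)\varpi(t)\,dt.
\]
Since $H$ is convex and $H(0)=0$, we have $H(u+t)\ge H(u)+H(t)$ whenever $ut\ge0$. Using the first integral for $u\ge0$ and the second for $u<0$, we get
\[
|W(u)|\lesssim(1+|u|)^4e^{h|u|}.
\]
By dominated convergence and Rodrigues' formula for $\He$, we also have $W(u)\to-1/6$ as $h\to0$. Taylor's formula at $0$ and Fubini's theorem give $\int FG\varpi=\int F'''W\varpi$ whenever $F'''$ is bounded. Taking $F(u)=f(m_*+hu)$ yields
\[
E[G(U)\mid Y]=h^3E[W(U)D_3(\omega)\mid Y].
\]
By Jensen's inequality,
\begin{equation}\label{two}
I\le h^2\min\big\{E[G(U)^2],\ h^6E[W(U)^2D_3(\omega)^2]\big\}.
\end{equation}

Given $\omega$, the variable $Qe^{-\omega}$ is noncentral $\chi^2(n)$ with noncentrality $ae^\omega$. So $D_1$ has conditional mean zero and $k$th cumulant $(k-1)!(\nu+kae^\omega/2)$ for $k\ge2$. Its variance is $J(\omega):=\nu+ae^\omega\ge1/2$. The conditional moments of $D_1/\sqrt{J(\omega)}$ are therefore bounded, and they tend to those of $N(0,1)$ as $J(\omega)\to\infty$. From \eqref{f},
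\[
D_3=D_1^3-3J(\omega)D_1-3D_1^2+D_1+\nu.
\]
Thus $E[D_3^2\mid\omega]/J(\omega)^3$ is bounded and tends to $6$ as $J(\omega)\to\infty$. Since $e^{-|\omega-m|}\le J(\omega)/J\le e^{|\omega-m|}$, inequality \eqref{two} gives
\begin{equation}\label{rough}
I\lesssim c\min\{1,(cJ)^3\}\lesssim cr^3.
\end{equation}

\medskip\noindent\emph{The sharp constant.}
We claim that
\begin{equation}\label{sharp}
I\le(1+o(1))\,cr^3/6\qquad\text{as }c\to0\text{ and }J\to\infty,
\end{equation}
uniformly in all other quantities. It suffices to consider sequences along which $cJ\to b\in[0,\infty]$. If $b=\infty$, use \eqref{two} and $E[G^2]\to1/6$. If $b=0$, use \eqref{two} and the limit $J^{-3}E[W^2D_3^2]\to1/6$, which follows by dominated convergence.

Let $0<b<\infty$. The pair $(U,D_1(\omega)/\sqrt J)$ converges in law to a pair $(U_0,Z)$ of independent standard normal variables. By Skorokhod's representation we may assume almost sure convergence. From \eqref{f},
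\[
\log\frac{f(\omega+t)}{f(\omega)}=D_1(\omega)(1-e^{-t})-\nu(e^{-t}-1+t)-ae^\omega(\cosh t-1)\le D_1(\omega)t,
\]
where the inequality holds because $\log f$ is concave. At $t=h(u-U)$, the left side tends to $\sqrt bZ(u-U_0)-b(u-U_0)^2/2$. This is the log-likelihood ratio for the observation $O=\sqrt bU_0+Z$. The displayed inequality, \eqref{H} and \eqref{G} justify dominated convergence in $u$ in Bayes' formula. Hence
\[
E[G(U)\mid Y]\cil-\frac16E[\He(U_0)\mid O]=-\frac16\Big(\frac b{1+b}\Big)^{3/2}\He\Big(\frac O{\sqrt{1+b}}\Big).
\]
Since $E[G^4]$ is bounded, the second moments converge to $\frac16\{b/(1+b)\}^3$. This proves \eqref{sharp}.

\medskip\noindent\emph{From information to risk.}
By \eqref{der}, $\xi\mapsto\lambda$ maps $[-1,1]$ increasingly onto an interval $\Lambda_c$ with endpoints $\pm c^{-1}(1+O(c))$. The information for $\lambda$ along this curve is
\[
I(\lambda)=c^2(1+O(c))\sumi I_i.
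\]
On an interval of length $2L$, the van Trees inequality \cite{GL95} with the squared-cosine prior bounds the maximal squared error from below by $\{\pi^2L^{-2}+\sup I(\lambda)\}^{-1}$. Also, integrating the $\lambda$-derivative of the density bounds the total variation distance between two parameter values by $\frac12|\lambda-\lambda'|\sup\sqrt{I(\lambda)}$. With \eqref{rough} and \eqref{sharp}, this proves the following theorem.

\begin{thm}\label{thm3}
There are universal constants $\bar c,C_0>0$ with the following property. Take any non-random design, any $\phi$ and any $c\in(0,\bar c]$, all known to the statistician. For every interval $\Lambda\subset\Lambda_c$ of length $2L$,
\[
\inf_{\tilde\lambda}\sup_{\lambda\in\Lambda}E[(\tilde\lambda-\lambda)^2]\ge\frac1{\pi^2L^{-2}+C_0\mcj}.
\]
The two error probabilities of any test between $\lambda,\lambda'\in\Lambda_c$ sum to at least $1-\frac12|\lambda-\lambda'|\sqrt{C_0\mcj}$. For each $\varepsilon>0$, one may replace $C_0$ by $1+\varepsilon$ if $c$ and $1/\min_iJ_i$ are below a threshold depending only on $\varepsilon$.
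\end{thm}

\begin{rem}
Consider distinguishing the inverse-Gaussian random effect $\lambda=-1/2$ from $\lambda=1$, at the same mean and variance of $\log v_i$. With bounded $J_i$, this requires $N\gtrsim\kappa^6$ individuals. However long each individual is followed, it requires $N\gtrsim\kappa^3$.
\end{rem}

\subsection{Construction of an estimator}

\begin{assump}\label{as2}~
\begin{enumerate}
\item The parameters $(\alpha,\tau)$ are known, and $e^ms_{ij}^2/\sigma_{ij}^2\le C_1$ for all $(i,j)$.
\item We have $n_i':=n_i-p_\beta-1\ge1$ for all $i$.
\item A number $c_\circ\le\bar c/2$ is given such that $c_\circ/2\le c\le2c_\circ$.
\end{enumerate}
\end{assump}

The parameters $(\beta,m,c,\xi)$ are otherwise unknown. We work with logarithms of residual variances, a device that goes back to \cite{BK46}.

\begin{description}
\item[Step 1] Project $(Y_{ij}/\sigma_{ij})_j$ onto an $n_i'$-dimensional subspace orthogonal to $(s_{ij}/\sigma_{ij})_j$ and to the columns of $(x_{ij}^\top/\sigma_{ij})_j$. The squared norm $S_i$ of the projection is $v_i$ times an independent $\chi^2(n_i')$ variable. Put
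\[
\hat\omega_i:=\log S_i-E[\log\chi^2(n_i')].
\]
\item[Step 2] Let $\psi_{k,i}$ be the $k$th cumulant of $\log\chi^2(n_i')$. Put
\[
\tilde r_i=\frac{c_\circ}{c_\circ+\psi_{2,i}},\qquad \tilde N=\sum_i\tilde r_i^3,\qquad w_i=\frac{\tilde r_i^3}{\tilde N},\qquad \bar\omega=\sum_iw_i\hat\omega_i.
\]
Estimate $c$ and $\rho$ by
\[
\hat c=\sum_iw_i\{(\hat\omega_i-\bar\omega)^2-\psi_{2,i}\},\qquad
\hat\rho=\sum_iw_i\{(\hat\omega_i-\bar\omega)^3-3\psi_{2,i}(\hat\omega_i-\bar\omega)-\psi_{3,i}\}.
\]
\item[Step 3] Let $\check c$ be the projection of $\hat c$ onto $[c_\circ/2,2c_\circ]$. Let $\check\xi$ minimize $|\rho(\check c,\cdot)-\hat\rho|$ over $[-1,1]$, and put $\check\lambda=\lambda(\check c,\check\xi)$.
\end{description}

The estimator is unchanged by a common shift of the $\hat\omega_i$, so we replace $\hat\omega_i$ by $\hat\omega_i-m$ in the analysis. Its variance is $V_i:=c+\psi_{2,i}\lesssim c/\tilde r_i$. For $k\ge2$, $\psi_{k,i}$ is the $k$th derivative of $\log\Gamma$ at $n_i'/2$. So $|\psi_{k,i}|\asymp(n_i')^{1-k}$, and $\psi_{2,i}\sim2/n_i'$ as $n_i'\to\infty$. By this and Section \ref{sec2.1}, the moments of $\hat\omega_i/\sqrt{V_i}$ are bounded. They tend to those of $N(0,1)$ as $c\to0$ and $n_i'\to\infty$.

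Consider the centered sums
\[
T_1=\sum_iw_i\hat\omega_i,\qquad T_2=\sum_iw_i(\hat\omega_i^2-V_i),\qquad
T_3=\sum_iw_i(\hat\omega_i^3-3V_i\hat\omega_i-\rho-\psi_{3,i}).
\]
Expanding the definitions gives
\[
\hat c-c=T_2-T_1^2,\qquad \hat\rho-\rho=T_3-3T_1T_2+2T_1^3.
\]
Write $\|\cdot\|_q$ for the $L^q$-norm. By the Marcinkiewicz--Zygmund inequality, for $k=1,2,3$,
\[
\|T_k\|_{12}^2\lesssim\sum_iw_i^2V_i^k\lesssim c^k\tilde N^{-2}\sum_i\tilde r_i^{6-k}\le c^k/\tilde N.
\]
If $\tilde N\ge1$, it follows that
\begin{equation}\label{mom}
\|\hat c-c\|_4\lesssim c\tilde N^{-1/2},\qquad \|T_3\|_4\lesssim c^{3/2}\tilde N^{-1/2},\qquad
\|\hat\rho-\rho-T_3\|_4\lesssim c^{3/2}\tilde N^{-1}.
\end{equation}

The number $\rho(\check c,\check\xi)$ is the projection of $\hat\rho$ onto an interval containing $\rho(\check c,\xi)$. Hence
\[
|\rho(\check c,\check\xi)-\rho(\check c,\xi)|\le|\hat\rho-\rho|+O(c)|\hat c-c|,
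\]
and \eqref{der} gives
\begin{equation}\label{err}
|\check\lambda-\lambda|\le(1+O(c))\,\check c^{-3}|\hat\rho-\rho|+O(c^{-2})|\hat c-c|.
\end{equation}
So $E[(\check\lambda-\lambda)^2]\lesssim c^{-3}/\tilde N$ when $\tilde N\ge1$. The bound $|\check\lambda-\lambda|\lesssim c^{-1}$ always holds, and it covers the case $\tilde N<1$. Assumption \ref{as2} gives $\psi_{2,i}\lesssim1/J_i$, and therefore $\tilde N\gtrsim\sum_ir_i^3$.

For the exact constant, let $s_{ij}\equiv0$, keep $p_\beta$ fixed, and suppose that
\begin{equation}\label{long}
c\to0,\qquad \min_in_i\to\infty,\qquad \sum_ir_i^3\to\infty,\qquad
\text{and either }c/c_\circ\to1\text{ or all }n_i\text{ are equal}.
\end{equation}
Then $V_i\sim c/r_i$ and $w_i\sim r_i^3/\sum_kr_k^3$, uniformly in $i$. Consequently
\[
E[T_3^2]\sim6\sum_iw_i^2V_i^3\sim c^6/\mcj.
\]
The ratio $\check c/c$ lies in $[1/4,4]$ and tends to one in probability. By \eqref{mom} and the Cauchy--Schwarz inequality, the right side of \eqref{err} is $c^{-3}|T_3|$ plus a term whose $L^2$-norm is $o(\mcj^{-1/2})$. We have shown the following.

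\begin{thm}\label{thm4}
Under Assumption \ref{as2},
\[
E[(\check\lambda-\lambda)^2]\le C\min\{c^{-2},\mcj^{-1}\},
\]
where $C$ depends only on $C_1$ and $p_\beta$. If moreover $s_{ij}\equiv0$, $p_\beta$ is fixed and \eqref{long} holds, then $E[(\check\lambda-\lambda)^2]\le(1+o(1))/\mcj$, uniformly in $(\beta,m,\xi)$.
\end{thm}

The first bound has the same order as the lower bound of Theorem \ref{thm3} with $\Lambda=\Lambda_c$. The second also has the same constant whenever $\mcj/c^2\to\infty$.

\subsection{Best allocation of the measurements}

Let $s_{ij}\equiv0$, and suppose that $\sum_in_i\le M$. With $b_i=cn_i/2$,
\[
\frac{c^3r_i^3}6=\frac{c^4n_i}{12}\cdot\frac{b_i^2}{(1+b_i)^3}\le\frac{c^4n_i}{81},
\]
with equality exactly when $b_i=2$. Let $c\to0$. The sharp bound \eqref{sharp} applies to every individual with $n_i\ge c^{-1/2}$. Any other individual has $b_i^2\le c/4$ and, by \eqref{rough}, contributes only $O(c^5n_i)$ to $I(\lambda)$. Hence
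\[
\sup_\lambda I(\lambda)\le(1+o(1))\,c^4M/81,
\]
uniformly over all designs. If $c^2M\to\infty$, the term $\pi^2L^{-2}\asymp c^2$ in the van Trees bound for $\Lambda_c$ is negligible.

Conversely, take $n_i=n:=\lceil4/c\rceil$ and $N=\lfloor M/n\rfloor$. Then \eqref{long} holds and $\mcj\sim c^4M/81$, so Theorem \ref{thm4} gives the matching upper bound.

\begin{thm}\label{thm5}
Let $s_{ij}\equiv0$, let $\tau$ be known and $p_\beta$ fixed, and let $c\to0$ with $c^2M\to\infty$. Then, for arbitrary covariate values,
\[
\inf_{N,\,(n_i):\ \sum_in_i\le M}\ \inf_{\tilde\lambda}\ \sup_{\beta,m,\xi}E[(\tilde\lambda-\lambda)^2]=\frac{81+o(1)}{c^4M},
\]
where the allocation is non-random, and both it and the estimator may depend on $c$. The value is attained by $\check\lambda$ with $\lceil4/c\rceil\sim4\kappa$ measurements per individual.
\end{thm}

\section{Concluding remarks}\label{sec4}

The theorems of \cite{FM22} concern a fixed parameter value, and nothing here contradicts them. Our results show how far they can be made uniform toward the Gaussian model. The lower bounds apply to all estimators, including the one-step estimator, so better numerical optimization cannot remove the difficulty. We close with three comments.

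\begin{enumerate}
\item \textit{The simulations of \cite{FM22}.} Their cases (i) and (ii) have $\kappa\approx3.2$ and $1.4$. The quantity $\kappa^6(1+\lambda^2)$ is then about $2800$ and $14$, against $N=1000$. Coverage is poor in the first case and accurate in the second. This agrees with Theorem \ref{thm2}, but it is only suggestive, since these values of $\kappa$ are modest and the two designs differ. Remark \ref{remLR} supports using likelihood-ratio regions when $\kappa$ is large.

\item \textit{Unknown skewness and scale.} For unbounded $n_i$, we have shown that the lower bound is attained only when $(\alpha,\tau)$ is known. Assumption \ref{as1}(2) also excludes designs in which $\alpha$ is identified only through the randomness of $v_i$, such as an i.i.d.\ GH sample with unknown location and skewness. Theorem \ref{thm3} holds in both situations, but we do not claim that it is sharp there.

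\item \textit{Sequential designs.} Theorem \ref{thm5} concerns allocations fixed in advance. Following individuals with extreme early measurements for longer might reduce the risk. We have not determined by how much.
\end{enumerate}

\appendix

\section{Smoothness of the likelihood function}\label{app}

We work under Assumption \ref{as1}(1) and omit the index $i$. All bounds are uniform in $i$.

\subsection{Polynomial bounds}

First use the coordinates $(\beta,\alpha,\tau,m_*,h,\xi)$ with $|h|$ small. Then
\[
\zeta=\log\int f(m_*+hu)e^{-H(u)}du-\log\int e^{-H(u)}du.
\]
Fix $k$. The parameter derivatives of $\log f(m_*+hu)-H(u)$ of orders $1,\dots,2k$ are bounded by a constant times
\[
(1+|Y|^2)(1+|u|)^{2k+2}e^{|hu|}.
\]
Also $f(m_*+hu)\lesssim e^{\nu|hu|}$. By \eqref{H}, we may therefore differentiate $2k$ times under the integral when $|h|$ is small. The second term of $\zeta$ has bounded derivatives. The derivatives of the first term are polynomials in the conditional expectations, given $Y$, of products of the derivatives just bounded. It thus suffices to prove that, for each $K$ and small $|h|$,
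\begin{equation}\label{post}
E\big[(1+|U|)^Ke^{K|hU|}\mid Y\big]\lesssim(1+|Y|^2)^{2K}.
\end{equation}

This is clear at $h=0$, and by symmetry we may take $h>0$. By \eqref{f}, the conditional law of $v$ is $GIG(\lambda-\nu,\sqrt{\delta^2+Q},\sqrt{\gamma^2+a})$. Its concentration parameter satisfies $\kappa'\ge\kappa-\nu\ge\kappa/2$. Let $m_*+t_*$ be the conditional mode of $\omega$. It solves
\[
\kappa\Psi'(t_*)=\tfrac12Qe^{-m_*-t_*}-\tfrac12ae^{m_*+t_*}-\nu.
\]
The derivative $\Psi'(t)$ has the sign of $t$, and $|\Psi'(t)|\ge1-e^{-|t|}$. If $t_*>0$, this gives $\kappa(e^{t_*}-1)\le Qe^{-m_*}/2$. If $t_*<0$, it gives $\kappa(1-e^{-|t_*|})\le ae^{m_*}/2+\nu\lesssim1$. In both cases, for large $\kappa$,
\[
|t_*|\le e^{|t_*|}-1\lesssim h^2(1+|Y|^2).
\]
Given $Y$, we have $hU=t_*+h'U'$, where $h'=(\kappa')^{-1/2}\le\sqrt2h$ and $U'$ has a density of the form $\varpi$. Applying \eqref{H} to $U'$ proves \eqref{post}.

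The substitution $u\mapsto-u$ shows that $\zeta$ is even in $h$. By \eqref{even} and \eqref{cum}, it is of class $C^k$ in $\vt=(\phi,c,\xi)$ up to $c=0$, with derivatives bounded by a polynomial in $|Y|$. Reducing $\bar c$ further does not change this polynomial.

\subsection{The score at the Gaussian model}

For fixed $Y$, expand $f(\omega)$ about $m$ to fourth order. The remainder is $O(|\omega-m|^5e^{C|\omega-m|})$, and its expectation is $O(c^{5/2})$. By \eqref{cum} and $E[(\omega-m)^4]=3c^2+o(c^2)$,
\[
\zeta=\log f(m)+\frac c2D_2(m)+c^2\Big\{\frac{D_4(m)-D_2(m)^2}8-\frac\xi6D_3(m)\Big\}+o(c^2).
\]
Since $\zeta$ is smooth, this is its Taylor expansion in $c$. In particular, $\p_\xi\zeta$ and $\p_c\p_\xi\zeta$ vanish at $c=0$, so
\[
c^{-2}\p_\xi\zeta(\phi,c,\xi)=\int_0^1(1-t)\,(\p_c^2\p_\xi\zeta)(\phi,tc,\xi)\,dt.
\]
The right side is smooth up to $c=0$, has polynomially bounded derivatives, and equals $-D_3(m)/6$ at $c=0$. This proves the stated properties of $g_i$, including \eqref{g0}.

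\end{document}
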